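# The Power of Post-Selection Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An algorithm satisfies *post hoc generalization* if its output does not help an analyst find a statistic on which the sample and the population disagree. Any algorithm can be given this guarantee, with error $\varepsilon$, by running it on an $O(\varepsilon)$ fraction of the data. For adaptive statistical queries the resulting factor of $1/\varepsilon$ is unavoidable, even against efficient analysts.

We show that for learning, cryptography can remove this factor. Assuming local pseudorandom generators, we give a binary classification problem in which every accurate learner, however powerful, must pay the factor, because its predictions expose its training points. Yet an efficient learner solves the problem without paying it, and has nearly optimal post hoc generalization against all efficient analysts on all distributions. For proper learning, such a separation exists if and only if one-way functions exist. Finally, with no assumptions, we give a problem that can be solved with nearly optimal post hoc generalization, although differential privacy, compression and information bounds all fail to provide it.

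## 1 Introduction

Suppose that a sample $X$ of $n$ independent points from a population $\mathcal P$ has been used to train a model, and that the model is published. Later analyses of $X$ may be chosen with the model in view. Cummings et al. [CLN+16] formalized the requirement that such analyses remain valid. For $q:\mathcal X\to[-1,1]$, write $q(X)$ and $q(\mathcal P)$ for its sample and population means.

**Definition 1.1.** An algorithm $\mathcal M$ satisfies *$(\varepsilon,\delta)$-post hoc generalization* if, for every $\mathcal P$ and every analyst $\mathcal A$,
$$\Pr_{X\sim\mathcal P^{n},\ q\sim\mathcal A(\mathcal M(X))}\big[\,|q(X)-q(\mathcal P)|>\varepsilon\,\big]\le\delta .$$

This guarantee has a bounded price. Run an $n$-sample algorithm on the first $n$ of $O(n/\varepsilon+\log(1/\delta)/\varepsilon^2)$ points, and Hoeffding's inequality gives $(\varepsilon,\delta)$-post hoc generalization.

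Sometimes the whole price must be paid. Nissim, Smith, Steinke, Stemmer and Ullman [NSS+18] showed that answering $k$ adaptive statistical queries with post hoc generalization takes $\tilde\Omega(\sqrt k/\varepsilon^2)$ samples. Gribelyuk et al. [GLL+26] recently showed that $\tilde O(\sqrt k/\varepsilon+1/\varepsilon^2)$ samples suffice for accuracy alone.

A misleading statistic does no harm if nobody can find it. Nissim et al. therefore also defined *computational post hoc generalization*, in which the analyst is efficient and the population is efficiently sampleable. The analyst in their lower bound is efficient, so the relaxation does not help with statistical queries. This leaves two basic questions.

* Can a problem be solved with fewer samples if only efficient analysts must be defeated?
* Can post hoc generalization achieve anything beyond its standard sufficient conditions: differential privacy, compression and bounded information?

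We answer both questions affirmatively, with essentially the largest possible gaps.

### 1.1 Our Results

A *learning problem* consists of a family of distributions over examples with binary labels, and a class of efficiently computable hypotheses. A learner is *accurate* if, on every distribution in the family, it outputs a classifier of error at most $1/8$ with probability at least $2/3$. It is *proper* if the classifier always belongs to the class. Accuracy is required only on the family. Post hoc generalization is required on **all** distributions.

Throughout, "efficient" means computable by circuits of size $\mathrm{poly}(n)$, and $\mathrm{negl}$ denotes a function that is $n^{-\omega(1)}$. An efficient analyst outputs its query as a circuit. Cryptographic primitives are also non-uniform.

#### 1.1.1 Computational versus Statistical Post Hoc Generalization

A *local generator with polynomial stretch* is a pseudorandom generator from $k$ to $\lfloor k^{1+\beta}\rfloor$ bits, for a constant $\beta>0$, in which each output bit depends on $O(1)$ input bits. The assumption that one exists originates with Goldreich's function [Gol00] and is widely used, for example in [JLS21].

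**Theorem 1.2.** *Assume that a local generator with polynomial stretch exists. For every $\gamma\in(0,1/2)$ there are $\kappa>0$ and, for all large $n$, a learning problem such that:*

1. *An efficient proper learner takes $n$ samples, has error zero with probability $1-\mathrm{negl}$, and satisfies $(n^{-1/2+\gamma},\mathrm{negl})$-computational post hoc generalization.*
2. *For every $\varepsilon\in[n^{-\kappa},1]$, every accurate learner that satisfies $(\varepsilon,1/2)$-post hoc generalization needs $\Omega\big(n/(\varepsilon\log^2 n)\big)$ samples.*

Item 2 holds for computationally unbounded learners that output arbitrary classifiers. It matches the subsampling bound above up to a factor of $\log^2n$. Item 1 is also nearly optimal, since even a fixed query has error $\Omega(n^{-1/2})$.

With $n$ samples, then, every accurate learner overfits by $\Omega(1/\log^2 n)$. To an efficient analyst, our learner is nevertheless almost as safe as an algorithm that ignores its data.

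For proper learning we identify the exact assumption needed.

**Theorem 1.3.** *One-way functions exist if and only if the following holds. For every $\gamma\in(0,1/2)$ there are $\kappa\in(0,1/2-\gamma]$ and, for all large $n$, a learning problem such that:*

1. *Item 1 of Theorem 1.2 holds.*
2. *For every $\varepsilon\in[n^{-\kappa},1]$, every accurate proper learner that satisfies $(\varepsilon,1/2)$-post hoc generalization needs at least $n^{1-\gamma\kappa}/\varepsilon$ samples.*

The lower bound again holds for unbounded learners. At $\varepsilon=n^{-\kappa}$ the gap is $(1/\varepsilon)^{1-\gamma}$.

#### 1.1.2 Post Hoc Generalization versus Stability

The *conditional mutual information* (CMI) of an $n$-sample algorithm on $\mathcal P$ is $I(S;\mathcal M(Z_S)\mid Z)$. Here $Z$ consists of $n$ pairs of independent draws from $\mathcal P$, and a uniform $S\in\{\pm1\}^n$ selects one point from each pair. Steinke and Zakynthinou [SZ20] showed that CMI is at most:

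* the mutual information between sample and output, and hence the output length;
* $O(k\log n)$ for a compression scheme of size $k$;
* $O((\varepsilon+\delta)n)$ under $(\varepsilon,\delta)$-differential privacy.

**Theorem 1.4.** *For every $\gamma\in(0,1/2)$ there are $\kappa>0$ and, for all large $n$, a learning problem such that:*

1. *An efficient learner takes $n$ samples, has error zero with probability $1-\mathrm{negl}$, and satisfies $(n^{-1/2+\gamma},\mathrm{negl})$-post hoc generalization against unbounded analysts.*
2. *Every accurate learner with at most $n^{1+\kappa}$ samples has CMI $\Omega(n/\log^2n)$ on some distribution in the family.*

So with $n$ samples, none of the conditions above can certify an error below $1/\mathrm{polylog}(n)$ for any accurate learner.

The problems in all three theorems are artificial, and the constants $\kappa$ are small.

#### 1.1.3 Techniques

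Encrypting the output does not work, because a classifier must be usable by anyone. Nor can we hide a key in the population, because the analyst may know the population. The only secret about the data is which points were drawn.

We therefore make prediction require certain keys, and secret-share each key among small tuples of data points. A learner knows a key only if its sample contains a suitable tuple. The *names* of the keys it uses form a commitment to its own sample. A tracing argument extracts this commitment from any accurate classifier. An unbounded analyst can open it, and an efficient one cannot.

A malicious population could skew the commitment's randomness, or hide identifying marks in the shares. The learner tests for both, by pooling evidence over many small independent copies of the construction.

### 1.2 Related Work

The use of stability to control adaptive analysis is due to Dwork et al. [DFH+15] and was sharpened by Bassily et al. [BNS+16]. Lyu and Talwar [LT24] proved further lower bounds for algorithms that are accurate on both sample and population. Nissim et al. [NSS+18] used the computational definition to show that composition can fail. We know of no earlier problem on which that definition reduces sample complexity.

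The analogous question for computational differential privacy [MPRV09] is well known. Groce, Katz and Yerukhimovich [GKY11] proved barriers to a separation. Bun, Chen and Vadhan [BCV16] gave a separation against *efficient* statistically private algorithms. Ghazi et al. [GIK+23] gave one against unbounded algorithms, using strong obfuscation and keyless hashing assumptions. Our separations hold against unbounded algorithms under standard assumptions. They rely on the randomness of the sample, so they do not settle the question for privacy.

Feldman [Fel20], Brown et al. [BBF+21] and Attias et al. [ADH+24] showed that learning can require memorization. The CMI lower bound of Attias et al. comes with an explicit tracing attack. Theorems 1.2 and 1.4 show that such lower bounds need not come with an efficient overfitting attack, or with any at all. Blanc, Pires and Pitassi [BPP25] derive differential privacy from axioms that include strong composition, a property that post hoc generalization lacks.

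We borrow several ideas. The hybrid tracing argument comes from traitor tracing [CFN94, BSW06], which Dwork et al. [DNR+09] connected to data analysis. Section 3.2 uses Naor's commitment [Nao91] and is inspired by the hidden-bits model [FLS90]. Testing a distributional assumption before relying on it is in the spirit of [RV23].

## 2 Learning Problems from Local Commitments

### 2.1 Local Commitments

Fix a small constant $\kappa>0$. Let $d=\lceil n^\kappa\rceil$ and $H=d^3$. Let $\mathbb G=\mathbb F_2^L$ and $N=2^L$.

**Definition 2.1.** A *local commitment* is an efficient randomized map $\mathrm{Com}(v,y)$. It takes $k$ *pad inputs* $v\in\mathbb G^k$ and $k'$ *message inputs* $y\in\mathbb G^{k'}$, and outputs a word in a set $\mathcal V\subseteq\Sigma^m$.

Each position $j\in[m]$ has a nonempty set $I_j$ of at most $c=O(1)$ inputs. For each assignment $\nu\in\mathbb G^{I_j}$ it has a set $R_j(\nu)\subseteq\Sigma$. Whenever the inputs in $I_j$ equal $\nu$, the $j$th output symbol must lie in $R_j(\nu)$.

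A *list family* $\Lambda$ assigns to each input a list of at most $H$ elements of $\mathbb G$. It *unlocks* $(j,\sigma)$ if $\sigma\in R_j(\nu)$ for some $\nu$ chosen from the lists. It unlocks a word $a$ if it unlocks every $(j,a_j)$. Different positions may use different elements of the same list.

A random list family is *admissible* if its lengths are fixed, its lists are independent, and the entries within each list are uniform and pairwise independent.

**Definition 2.2.** A local commitment is:

* *hiding* if, for every $y$ and uniform $v$, the words $\mathrm{Com}(v,y)$ and $\mathrm{Com}(v,0)$ are computationally indistinguishable;
* *binding* if there is a function $\mathrm{Dec}$, mapping each $a\in\mathcal V$ to one list of at most $H$ elements per message input, with the following property. For every admissible $\Lambda$, with probability at least $1-1/d$, every $a\in\mathcal V$ unlocked by $\Lambda$ has $\mathrm{Dec}(a)$ intersecting $\Lambda$ on at least half of the message inputs.

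Set
$$r=3k+k',\qquad s=\max\{r,m,N,|\Sigma|,d\},\qquad \ell=\lceil\ln^2n\rceil,\qquad t=\Big\lfloor\frac n{8r\ell}\Big\rfloor,\qquad W=tr .$$
We always assume that $N\ge d^4$, that $s\le n^{1/10}$, and that $n$ is large. In particular, $8W\ell\le n\le16W\ell$.

**Theorem 2.3.** *Every local commitment gives a learning problem with the following properties.*

1. *An efficient proper learner takes $n$ samples and has error zero with probability $1-\mathrm{negl}$. If the commitment is hiding, this learner satisfies $(s^5/\sqrt n,\mathrm{negl})$-post hoc generalization against efficient analysts, on all distributions. If $k'=0$, the guarantee holds against all analysts.*
2. *Suppose that the commitment is binding, $k'\ge1$ and $\varepsilon\ge1/d$. Then every accurate proper learner with $(\varepsilon,1/2)$-post hoc generalization takes more than $tk'/(17\varepsilon)$ samples. If $\mathcal V=\Sigma^m$, this also holds for improper learners.*

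### 2.2 The Problem and the Learner

**Blocks.** There are $t$ *copies*, each with $r$ *blocks*. Each pad input owns three blocks, and each message input owns one. Given an *identifier* $u_w\in\mathbb G$ for each block $w$, the value of an input is the XOR of the identifiers of its blocks. Let $S_j$ be the set of bl blocks owned by the inputs in $I_j$.

**Keys and shares.** Let $\mathbb F$ be a field of characteristic two with $s^5\le|\mathbb F|<2s^5$. Let $\mathrm{bit}:\mathbb F\to\mathbb F_2$ be a nonzero linear map, and let $D=rd+2$. Below, "polynomial" means a polynomial over $\mathbb F$ of degree less than $D$.

For each $i\in[t]$, $j\in[m]$ and $\sigma\in\Sigma$, draw a uniform polynomial $p_{i,j,\sigma}$, called a *key*. For every assignment $u\in\mathbb G^{S_j}$ whose induced input values $\nu$ satisfy $\sigma\in R_j(\nu)$, split this key, using fresh randomness, into $|S_j|$ uniform additive shares indexed by $S_j$. Give share $w$ to the triple $(i,w,u_w)$.

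**Examples.** Each example has a uniform *header*
$$(\tau,i,w,u,\alpha)\in\{0,1\}\times[t]\times[r]\times\mathbb G\times\mathbb F .$$
We call $(\tau,i,w)$ its *address*.

* If $\tau=0$, the example contains all shares held by $(i,w,u)$, and the *check values* $p_{i,j,\sigma}(\alpha)$ for all $j,\sigma$. Its label is $0$.
* If $\tau=1$, draw uniform bits $b_1,\dots,b_m$. The example contains $C_{j,\sigma}=\mathrm{bit}(p_{i,j,\sigma}(\alpha))\oplus b_j$ for all $j,\sigma$. Its label is $b_1\oplus\dots\oplus b_m$.

Each choice of keys and shares defines one distribution in the family. The domain $\mathcal X$ consists of all labeled examples of this format, with arbitrary contents. Since $|S_j|\le3c$, examples have polynomial length.

**Hypotheses.** A hypothesis specifies, for each copy $i$, a word $a_i\in\mathcal V$ and polynomials $\tilde p_{i,1},\dots,\tilde p_{i,m}$. It predicts $0$ when $\tau=0$. Otherwise it predicts
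$$\bigoplus_{j\in[m]}\Big(C_{j,a_{ij}}\oplus\mathrm{bit}\big(\tilde p_{i,j}(\alpha)\big)\Big).$$
Its error is zero if $\tilde p_{i,j}=p_{i,j,a_{ij}}$ for all $i,j$.

The learner uses the collision test for uniformity. For a distribution $\mu$ on $M$ points, let $\chi^2(\mu)=M\sum_x(\mu(x)-1/M)^2$.

**Fact 2.4** ([DGPP19])**.** *For $\theta\in(0,1)$, an efficient test distinguishes the uniform distribution from all $\mu$ with $\chi^2(\mu)\ge\theta$, with success probability $3/4$, using $O(\sqrt M/\theta)$ samples.*

There are at most $4Ws^6$ headers. A majority of $\ell$ such tests, each on $8W$ headers, therefore has negligible error at the threshold
$$\theta=C_0s^3/\sqrt W,$$
where $C_0$ is an absolute constant.

> **Algorithm 1: the learner $\mathcal M$.** To *abort* is to output a fixed hypothesis $h_0$.
>
> 1. Test the headers for uniformity at threshold $\theta$. Abort if the test rejects.
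> 2. Split the sample into halves. Abort unless every address $(0,i,w)$ occurs at least $\ell$ times in each half.
> 3. Let $x_{i,w}$ be the first example with address $(0,i,w)$.
> 4. For each $i$, compute the input values from the identifiers of $x_{i,1},\dots,x_{i,r}$, and apply $\mathrm{Com}$ to obtain $a_i$. For each $j$, add the corresponding shares to obtain $\tilde p_{i,j}$, the purported key for $(i,j,a_{ij})$.
> 5. For each $i$, take the first $\ell$ examples in the second half with address $(0,i,1)$. Abort if, for one of them and some $j$, the check value for $(j,a_{ij})$ differs from $\tilde p_{i,j}(\alpha)$.
> 6. Output all the words $a_i$ and polynomials $\tilde p_{i,j}$.

On a distribution in the family, each address has expected count at least $2\ell$ in each half. By Chernoff's bound, Steps 1 and 2 pass except with negligible probability. The reconstructed keys are then correct, so the error is zero.

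### 2.3 The Learner Generalizes Post Hoc

We prove the rest of item 1 of Theorem 2.3. Fix an arbitrary $\mathcal P$ on $\mathcal X$ and an efficient analyst $\mathcal A$.

By Hoeffding's inequality, the query $\mathcal A(h_0)$ has error at most $\sqrt{\ell/n}$ except with negligible probability. We may therefore assume that the header distribution has $\chi^2\le\theta$, and that every address $(0,i,w)$ has positive probability. Otherwise the learner aborts with probability $1-\mathrm{negl}$.

**Regular copies.** Let $\rho$ be the density of the header distribution relative to uniform. Define
$$\xi_{i,w}=\mathop{\mathbb E}_{u,\alpha\ \text{uniform}}\big[(\rho(0,i,w,u,\alpha)-1)^2\big],\qquad \xi_i=\sum_{w}\xi_{i,w}.$$
There are $2W$ addresses, so
$$\sum_i\xi_i\le2W\theta. \tag{1}$$

Call copy $i$ *regular* if $\xi_i\le1/100$. In a regular copy, the mean of $\rho(0,i,w,\cdot,\cdot)$ is at least $0.9$. Hence the law of $(u,\alpha)$ given the address $(0,i,w)$ satisfies
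$$\chi^2\le\xi_{i,w}/0.81\le2\xi_{i,w}. \tag{2}$$
By convexity, so do its two marginals.

**A coupling.** Draw $x_{i,w}$ and $\tilde x_{i,w}$ independently from $\mathcal P$ conditioned on the address $(0,i,w)$, for all $i,w$. Independently draw $n$ examples from $\mathcal P$. For each address $(0,i,w)$ that occurs, overwrite its first occurrence by $x_{i,w}$, and call the result $X$. Overwrite it by $\tilde x_{i,w}$ instead to get $\tilde X$.

Both $X$ and $\tilde X$ have law $\mathcal P^n$. Step 4 can be run on the table $(x_{i,w})$ whether or not the learner aborts, and its results are independent of $\tilde X$.

The first claim says that the keys reveal nothing beyond the words.

**Claim 2.5.** *There is a table of polynomials $p^*_{i,j,\sigma}$, depending only on $\mathcal P$, such that except with negligible probability either the learner aborts, or $\tilde p_{i,j}=p^*_{i,j,a_{ij}}$ for all regular $i$ and all $j$.*

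*Proof.* Fix a regular $i$, and draw an example conditioned on the address $(0,i,1)$. By (2), its coordinate $\alpha$ is within total variation distance $1/8$ of uniform. Two distinct polynomials therefore agree at $\alpha$ with probability at most $1/8+D/|\mathbb F|\le1/2$.

So at most one polynomial matches the check value for $(j,\sigma)$ with probability greater than $3/4$. Let $p^*_{i,j,\sigma}$ be that polynomial, or $0$ if there is none.

Given the sequence of addresses, the examples in Step 5 are independent of each other and of Step 4. Any other polynomial thus passes with probability at most $(3/4)^\ell$. A union bound over $i$ and $j$ finishes the proof. ∎

Let $h^*$ be the hypothesis computed in Step 4, with $\tilde p_{i,j}$ replaced by $p^*_{i,j,a_{ij}}$ in all regular copies. Let $q=\mathcal A(h^*)$. The next claim shows that $q$ does not overfit in any single block.

**Claim 2.6.** *For each $w\in[r]$, except with negligible probability,*
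$$\Big|\sum_{i\in[t]}\big(q(x_{i,w})-q(\tilde x_{i,w})\big)\Big|\le400W\theta+4\sqrt{t\ell}.$$

*Proof of Theorem 2.3, item 1.* By Claim 2.5, except with negligible probability the learner either aborts or outputs $h^*$. We have already handled aborts. If there is no abort, every address $(0,i,w)$ occurs. Summing Claim 2.6 over $w$ then gives
$$|q(X)-q(\tilde X)|\le\frac{r\,(400W\theta+4\sqrt{t\ell})}{8W\ell}=\frac{50r\theta}{\ell}+\frac1{2\sqrt{t\ell}} .$$
Since $q$ is independent of $\tilde X$, we also have $|q(\tilde X)-q(\mathcal P)|\le\sqrt{\ell/n}$ except with negligible probability. The total is $O(s^4\sqrt{\ell/n})$, which is at most $s^5/\sqrt n$ for large $n$. ∎

*Proof of Claim 2.6.* Fix $w$. For each pad input, select two of its three blocks, neither equal to $w$.

Consider a regular copy $i$ and a selected pair $w',w''$. Let $f'$ and $f''$ be the densities of the two identifiers relative to uniform. By Cauchy–Schwarz and (2), the density of their XOR at any point $z$ is
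$$1+\mathop{\mathbb E}_u\big[(f'(u)-1)(f''(u\oplus z)-1)\big]\ \ge\ 1-\xi_{i,w'}-\xi_{i,w''}.$$
We can therefore define an event of probability $1-\xi_{i,w'}-\xi_{i,w''}$, conditioned on which the XOR is exactly uniform. This event depends only on the two identifiers and on auxiliary coins.

Call a copy *clean* if it is regular and these events hold for all its pad inputs. Copies are clean independently, and copy $i$ is unclean with probability at most $100\xi_i$. By (1) and Hoeffding's inequality, at most $200W\theta+\sqrt{t\ell}$ copies are unclean, except with probability $e^{-2\ell}$. Each contributes at most $2$ to the sum.

It remains to show that the following event has negligible probability:
$$E=\Big\{\Big|\sum_{i\text{ clean}}\big(q(x_{i,w})-q(\tilde x_{i,w})\big)\Big|>2\sqrt{t\ell}\Big\}.$$
Condition on:

* the set of clean copies;
* all examples and coins used by Step 4 in the unclean copies;
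* all message inputs, and all the examples $x_{i,w}$ and $\tilde x_{i,w}$ for our fixed $w$.

The pad inputs of the clean copies remain independent and uniform. Moreover, $E$ is decided by a polynomial-size randomized circuit applied to the clean words $a_i$. This circuit has the conditioned values and the table $p^*$ hardwired. It assembles $h^*$, runs $\mathcal A$, and evaluates the sum.

By hiding and a hybrid argument, $\Pr[E]$ changes negligibly if we replace each clean word by an independent draw of $\mathrm{Com}(v,0)$ with $v$ uniform. The bound is uniform over the conditioned values, so we may average over them. If $k'=0$, the replacement changes no distribution, and the analyst need not be efficient.

Cleanliness is independent of $x_{i,w}$ and $\tilde x_{i,w}$. So after the replacement, given $q$ and the set of clean copies, the summands in $E$ are independent, have mean zero, and lie in $[-2,2]$. Hoeffding's inequality bounds the probability of $E$ by $2e^{-\ell/2}$. ∎

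### 2.4 A Lower Bound for All Learners

Fix any learner that takes $n'\le dW/2$ samples. Draw $\mathcal P$ from the family, with random keys and shares as above, and let $h$ be the learner's classifier.

By Chernoff's bound, except with probability $We^{-d/6}$, each pair $(i,w)$ occurs in at most $d$ sample headers. We condition on a sequence of addresses with this property.

For each input of copy $i$, list all values obtained by choosing one sampled example with $\tau=0$ from each of that input's blocks. This gives a list family $\Lambda_i$. It is admissible: each list has at most $d^3$ entries, different inputs use different blocks, and XORs of distinct nonempty sets of independent uniform identifiers are pairwise independent.

The analyst extracts words from $h$ as follows. Identify $\Sigma$ with $\{1,\dots,|\Sigma|\}$. Draw an example with $\tau=1$ from copy $i$, and replace $C_{j,1},\dots,C_{j,\sigma}$ by fresh uniform bits. Let $\mathrm{adv}_i(j,\sigma)$ be the probability that $h$ predicts the original label, minus the probability that it does not.

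The value $\mathrm{adv}_i:=\mathrm{adv}_i(j,0)$ does not depend on $j$. Also $\mathrm{adv}_i(j,|\Sigma|)=0$, because the modified example is then independent of $b_j$.

Call copy $i$ *traceable* if $\mathrm{adv}_i\ge1/4$. For such a copy, define the *traced word* $\hat a_i$ by letting $\hat a_{ij}$ be the first $\sigma$ with
$$\mathrm{adv}_i(j,\sigma-1)-\mathrm{adv}_i(j,\sigma)\ge\frac1{4|\Sigma|}. \tag{3}$$
This word depends only on $\mathcal P$ and the predictions of $h$. A proper hypothesis reads only the entries $C_{j,a_{ij}}$, so in that case $\hat a_i=a_i\in\mathcal V$.

**Lemma 2.7 (Tracing).** *If $h$ has error at most $1/8$, then at least $t/3$ copies are traceable. For each $i$, the probability that copy $i$ is traceable and $\Lambda_i$ does not unlock $\hat a_i$ is at most $32/s$.*

*Proof.* Half of the examples have $\tau=1$. So error at most $1/8$ makes the average of $\mathrm{adv}_i$ at least $1/2$, and the first assertion follows.

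For the second, fix the sample headers and a pair $(j,\sigma)$ that $\Lambda_i$ does not unlock. Write $p=p_{i,j,\sigma}$. Every sharing of $p$ is missing a share from the sample. Hence the sample depends on $p$ only through its values at the at most $rd$ points $\alpha$ sampled in copy $i$.

Condition on those values, on the sample, on $h$, and on all other keys. Since $D=rd+2$, the values of $p$ at the remaining points are uniform and pairwise independent.

Replacing $C_{j,\sigma}$ by a uniform bit is the same as averaging over both values of $\mathrm{bit}(p(\alpha))$. The left side of (3) therefore equals
$$\frac1{|\mathbb F|}\sum_{\alpha\in\mathbb F}(-1)^{\mathrm{bit}(p(\alpha))}g(\alpha),$$
where $g:\mathbb F\to[-1,1]$ is fixed by the conditioning. Its second moment is at most $(rd/|\mathbb F|)^2+1/|\mathbb F|\le2/|\mathbb F|$.

By Markov's inequality, (3) holds with probability at most $32|\Sigma|^2/|\mathbb F|$. A union bound over $(j,\sigma)$ gives $32m|\Sigma|^3/|\mathbb F|\le32/s$. ∎

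*Proof of Theorem 2.3, item 2.* Suppose that an accurate learner takes $n'\le tk'/(17\varepsilon)$ samples. Then $n'\le dW/2$. In both cases of item 2, all traced words lie in $\mathcal V$.

The analyst computes $\mathrm{Dec}(\hat a_i)$ for every traceable copy. It outputs the indicator $q$ of examples with header $(0,i,w,u,\alpha)$ such that $i$ is traceable, $w$ is a message block, and $u$ is on the decoded list for $w$. Then
$$q(\mathcal P)\le H/N\le1/d\le\varepsilon .$$

In expectation, tracing or binding fails in at most $(32/s+1/d)t=o(t)$ copies. So with probability at least $2/3-o(1)$, there are at least $t/4$ traceable copies in which neither fails. Each of them contains at least $k'/2$ sample points with $q=1$. Hence
$$q(X)\ge\frac{tk'}{8n'}>2\varepsilon .$$
By averaging, some fixed $\mathcal P$ in the family has $q(X)-q(\mathcal P)>\varepsilon$ with probability greater than $1/2$. ∎

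## 3 Computational Post Hoc Generalization Saves Samples

### 3.1 Improper Learning via Local Generators

*Proof of Theorem 1.2.* Let $G$ be a local generator with stretch $k^{1+\beta}$ and locality $c-1$. Set
$$J=40H,\qquad k=k'=\lceil J^{1/\beta}\rceil,\qquad m=kJ .$$
Let $N$ be the least power of two that is at least $H^{4c}$. Take $\Sigma=\mathbb G$ and $\mathcal V=\Sigma^m$.

View $v\in\mathbb G^k$ as $L$ seeds of $k$ bits each. Let $G_j(v)\in\mathbb G$ collect the $j$th output bits of $G$ on these seeds. Assign $J$ positions to each message input, and write $e(j)$ for the input assigned to position $j$. For fixed tables $E_j:\mathbb G\to\mathbb G$, define
$$\mathrm{Com}(v,y)_j=G_j(v)\oplus E_j(y_{e(j)}).$$
This symbol depends on at most $c$ inputs, and $R_j$ is the singleton containing it. Hiding follows from the pseudorandomness of $G$, whatever the tables are.

For binding, choose the tables uniformly at random. Fix two list families whose lists are disjoint on more than $k/2$ message inputs. Consider a position $j$ assigned to such an input. For any pair of assignments, one from each family, the two symbols agree with probability $1/N$, because they use different entries of $E_j$.

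The families therefore unlock a common symbol at $j$ with probability at most $H^{2c}/N\le N^{-1/2}$. These events are independent across positions. So the families unlock a common word with probability at most $N^{-kJ/4}=N^{-10kH}$.

There are at most $(N+1)^{4kH}\le N^{8kH}$ pairs of list families. We can thus fix the tables so that any two families unlocking a common word intersect on at least half of the message inputs. Let $\mathrm{Dec}(a)$ be the message lists of any family that unlocks $a$, or empty lists if there is none. The commitment is then binding.

Finally, $s=d^{O(1)}$, so we can choose $\kappa$ with $s\le n^{\gamma/5}$. Since $r=4k'$, we have $tk'=W/4=\Omega(n/\log^2n)$. Theorem 2.3 gives both items. ∎

### 3.2 Proper Learning via One-Way Functions

A general generator has no locality, so we commit to its computation one wire at a time. The difficulty is that a learner could use different values of one wire in different gates. To prevent this, each wire gets a public *handle* $v\oplus v'$. The handle is independent of $v$, but it determines $v$ within the learner's short lists.

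*Proof of Theorem 1.3, forward direction.* Let $N$ be the least power of two that is at least $d^{14}$. One-way functions give a pseudorandom generator $G:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ [HILL99]. We will take $\lambda$ to be a small positive power of $d$, so that $L<\lambda$.

Following Naor [Nao91], fix a binary $3\lambda\times L$ matrix $E$ such that $Ey\ne G(z)\oplus G(z')$ for all $y\ne0$ and all $z,z'$. A random matrix fails with probability at most $2^{L-\lambda}<1$. Then the string
$$\mathrm{com}=G(z)\oplus Ey$$
determines $y$, and it is pseudorandom for uniform $z$.

Fix a circuit of fan-in two that computes $\mathrm{com}$ from $(y,z)$, and let $g$ be its number of wires. Since $g=\mathrm{poly}(\lambda)$, we can choose $\lambda$ so that $6g+4\le d^{\gamma/2}$.

The local commitment has one message input $y$. It has a pad input $v_0$, and two pad inputs $v_e,v'_e$ for each wire $e\in[g]$. It draws $z$, evaluates the circuit, and forms a *record* consisting of $\mathrm{com}$ and
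$$\eta_0=y\oplus v_0,\qquad \eta_e=v_e\oplus v'_e,\qquad \mu_e=(\text{value of wire }e)\oplus(\text{first bit of }v_e).$$

Given an arbitrary record and arbitrary input values, put $\mathrm{val}_e=\mu_e\oplus(\text{first bit of }v_e)$. There is one position for each of the following statements.

* For each wire $e$ carrying a bit of $y$: the equations for $\eta_0$ and $\eta_e$ hold, and $\mathrm{val}_e$ is that bit of $y$.
* For each gate: the equation for $\eta_e$ holds on each of its wires, and their values $\mathrm{val}_e$ obey the gate.
* For each output wire $e$: the equation for $\eta_e$ holds, and $\mathrm{val}_e$ is the corresponding bit of $\mathrm{com}$.

The symbol at position $j$ is the part of the record that statement $j$ mentions. The set $R_j(\nu)$ contains exactly the symbols that make the statement true on inputs $\nu$. The set $\mathcal V$ contains the words obtained by restricting a single record to all positions. Each statement involves at most six inputs, and we may take $|\Sigma|=8N^3$.

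*Hiding.* With uniform pads, all the $\eta$'s and $\mu$'s are uniform, mutually independent, and independent of $(y,z)$. The remaining part, $\mathrm{com}$, is pseudorandom.

*Binding.* Consider the input pairs $(y,v_0)$ and $(v_e,v'_e)$. In an admissible list family, two different choices of list entries for one pair have the same XOR with probability $1/N$. So except with probability $(g+1)H^4/N\le1/d$, every handle determines at most one choice for its pair.

Suppose this holds, and that the family unlocks $a\in\mathcal V$. All statements that mention a given handle must then use the same input values. Hence there is a single $y$, from the message list, and a single value $\mathrm{val}_e$ for each wire. These values form a correct evaluation of the circuit, so $\mathrm{com}=G(z)\oplus Ey$ for some $z$. The function $\mathrm{Dec}$ recovers $y$ by exhaustive search.

Choose $\kappa\le1/2-\gamma$ so that $s\le n^{\gamma/5}$. Here $k'=1$ and $r=6g+4\le d^{\gamma/2}$. Theorem 2.3 gives item 1, together with the lower bound
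$$\frac{t}{17\varepsilon}\ge\frac n{272\,r\ell\varepsilon}\ge\frac{n^{1-\gamma\kappa}}{\varepsilon}. \qquad ∎$$

### 3.3 One-Way Functions Are Necessary

**Proposition 3.1.** *Let $\varepsilon\ge1/\mathrm{poly}(n)$. Suppose that an efficient algorithm $\mathcal M$ satisfies $(\varepsilon,\varepsilon)$-computational post hoc generalization, but for all large $n$ does not satisfy $(40\varepsilon,1/4)$-post hoc generalization. Then one-way functions exist.*

The reverse direction of Theorem 1.3 follows by taking $\varepsilon=n^{-\kappa}$. By item 1, the learner has the required computational guarantee. By item 2, it lacks the statistical one, since $n<n^{1-\gamma\kappa}/(40\varepsilon)$ for large $n$.

We use two known results.

* Suppose that $f$ is efficient, and that for some $\zeta=1/\mathrm{poly}(n)$ every efficient algorithm $\mathcal B$ leaves $(\mathcal B(f(U)),f(U))$ at total variation distance more than $\zeta$ from $(U,f(U))$, for uniform $U$ and all large $n$. Then one-way functions exist [IL89].
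* Given a matrix $V$, a randomized polynomial-time algorithm finds a sign vector $q$ with $\mathbb E\|Vq\|_1\ge0.56\max_{q'}\|Vq'\|_1$, where the maximum is over sign vectors [AN06].

*Proof of Proposition 3.1.* By assumption, some $\mathcal P$ and some analyst have $\mathbb E|q(X)-q(\mathcal P)|>10\varepsilon$. We first make the population sampleable.

Let $\hat{\mathcal P}$ be the empirical distribution of $B$ draws from $\mathcal P$, where $B=\Theta(n^2/\varepsilon^2)$ is a sufficiently large power of two. A sample $X\sim\hat{\mathcal P}^n$ uses distinct draws with probability at least $1-n^2/B$. In that case $X\sim\mathcal P^n$, and $q$ is independent of the other $B-n$ draws. Hence
$$\mathbb E|q(X)-q(\hat{\mathcal P})|\ge\Big(1-\frac{n^2}B\Big)\Big(10\varepsilon-\frac{2n}B-\frac1{\sqrt B}\Big)\ge9\varepsilon .$$
Fix a $\hat{\mathcal P}$ that attains this bound. Let $f$ map the sampling indices and the coins of $\mathcal M$ to the output $Y=\mathcal M(X)$. Define
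$$F_Y(q)=\mathbb E\big[\,|q(X)-q(\hat{\mathcal P})|\ \big|\ Y\big].$$
By convexity, $F_Y$ is maximized at a sign vector on the support of $\hat{\mathcal P}$. Also $\mathbb E\max_qF_Y(q)\ge9\varepsilon$.

Suppose first that we can draw $K$ independent datasets from the law of $X$ given $Y$. Let $\hat F$ be the resulting empirical version of $F_Y$. For some $K=\mathrm{poly}(B)$, Hoeffding's inequality and a union bound give $|\hat F-F_Y|\le\varepsilon/2$ on all sign vectors, except with probability $\varepsilon/100$.

The function $\hat F(q)$ has the form $\|Vq\|_1$ for an explicit matrix $V$. The algorithm of [AN06] therefore finds a query with expected error at least
$$0.56\,(9\varepsilon-\varepsilon/2)-\varepsilon/2-4\varepsilon/100>4\varepsilon .$$

If one-way functions do not exist, then by [IL89], for infinitely many $n$, the conditional sampling can be done efficiently to within $\zeta=\varepsilon/(4K)$. This changes the expected error by at most $2K\zeta=\varepsilon/2$. So an efficient analyst has expected error greater than $3\varepsilon$. This contradicts $(\varepsilon,\varepsilon)$-computational post hoc generalization, which bounds the expected error by $\varepsilon+2\varepsilon$. ∎

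## 4 Post Hoc Generalization Does Not Require Stability

For Theorem 1.4 we use a commitment with no message. Each copy reveals the XOR of three identifiers. This says nothing about any one of them, but it singles out all three within a supersample.

*Proof of Theorem 1.4.* Take $k=m=1$, $k'=0$ and $\Sigma=\mathcal V=\mathbb G$, with $\mathrm{Com}(v)=v$ and $R_1(v)=\{v\}$. Let $N$ be the least power of two that is at least $d^7$. Choose the exponent $\kappa$ so that $s\le n^{\gamma/5}$. Item 1 follows from Theorem 2.3.

For item 2, fix an accurate learner with $n'\le dW/2$ samples. Draw $\mathcal P$ as in Section 2.4. Draw the supersample $Z$ and the selector $S$, and let $h$ be the learner's output on $Z_S$.

Except with negligible probability, each pair $(i,w)$ occurs at most $2d$ times in $Z$. Copy $i$ then has at most $8d^3$ triples of examples with addresses $(0,i,1)$, $(0,i,2)$ and $(0,i,3)$. Their identifiers have distinct XORs, except with probability $64d^6/N=o(1)$.

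Given $(\mathcal P,Z,h)$, consider each traceable copy $i$. If exactly one triple has XOR equal to $\hat a_i$, *accuse* its first example. If the XORs are distinct and $\Lambda_i$ unlocks $\hat a_i$, then an example is accused, and it belongs to $Z_S$.

By Lemma 2.7, the expected number of correct accusations is at least $2t/9-o(t)$, and the expected number of incorrect ones is $o(t)$. If both members of a pair in $Z$ are accused, drop both accusations. One of them is incorrect, so both estimates still hold.

The accusations define guesses $g_b\in\{-1,0,1\}$ for the coordinates $S_b$, where $0$ means no guess. Put
$$\phi=\sum_b\ln\big(1+g_bS_b/2\big).$$
For fixed $g$ and uniform $S$, we have $\mathbb E\,e^\phi=1$. The variational formula for relative entropy gives
$$I(S;h\mid Z,\mathcal P)\ \ge\ \mathbb E\,\phi\ \ge\ \ln(3/2)\cdot\frac{2t}9-o(t)=\Omega\big(n/\log^2n\big).$$
Some fixed $\mathcal P$ attains this bound. Since $dW/2\ge n^{1+\kappa/2}$ for large $n$, the theorem follows after halving $\kappa$. ∎

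## References

[ADH+24] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. ICML 2024.

[AN06] N. Alon, A. Naor. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.*, 2006.

[BBF+21] G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC 2021.

[BCV16] M. Bun, Y.-H. Chen, S. Vadhan. Separating computational and statistical differential privacy in the client-server model. TCC 2016.

[BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.

[BPP25] G. Blanc, W. Pires, T. Pitassi. Differential privacy from axioms. arXiv:2511.21876.

[BSW06] D. Boneh, A. Sahai, B. Waters. Fully collusion resistant traitor tracing with short ciphertexts and private keys. EUROCRYPT 2006.

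[CFN94] B. Chor, A. Fiat, M. Naor. Tracing traitors. CRYPTO 1994.

[CLN+16] R. Cummings, K. Ligett, K. Nissim, A. Roth, Z. S. Wu. Adaptive learning with robust generalization guarantees. COLT 2016.

[DFH+15] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.

[DGPP19] I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Collision-based testers are optimal for uniformity and closeness. *Chicago J. Theor. Comput. Sci.*, 2019.

[DNR+09] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC 2009.

[Fel20] V. Feldman. Does learning require memorization? A short tale about a long tail. STOC 2020.

[FLS90] U. Feige, D. Lapidot, A. Shamir. Multiple non-interactive zero knowledge proofs based on a single random string. FOCS 1990.

[GIK+23] B. Ghazi, R. Ilango, P. Kamath, R. Kumar, P. Manurangsi. Towards separating computational and statistical differential privacy. FOCS 2023.

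[GKY11] A. Groce, J. Katz, A. Yerukhimovich. Limits of computational differential privacy in the client/server setting. TCC 2011.

[GLL+26] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu, S. Zhou. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

[Gol00] O. Goldreich. Candidate one-way functions based on expander graphs. ECCC, 2000.

[HILL99] J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

[IL89] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.

[JLS21] A. Jain, H. Lin, A. Sahai. Indistinguishability obfuscation from well-founded assumptions. STOC 2021.

[LT24] X. Lyu, K. Talwar. Fingerprinting codes meet geometry: improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.

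[MPRV09] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO 2009.

[Nao91] M. Naor. Bit commitment using pseudorandomness. *J. Cryptology*, 1991.

[NSS+18] K. Nissim, A. Smith, T. Steinke, U. Stemmer, J. Ullman. The limits of post-selection generalization. NeurIPS 2018. arXiv:1806.06100.

[RV23] R. Rubinfeld, A. Vasilyan. Testing distributional assumptions of learning algorithms. STOC 2023.

[SZ20] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT 2020.
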